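\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\Ex}{\operatorname*{\mathbf E}}
\newcommand{\Mis}{\mathrm{Mis}}
\newcommand{\Abs}{\mathrm{Abs}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cl}{\mathrm{cl}}

\begin{document}
\title{Learning under Adaptive Clean-Label Tampering:\\ A Characterization and the Exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
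Mahloujifar, Diochnos and Mahmoody showed that PAC learning survives $p$-tampering, an online attack that uses only correct labels. Their guarantee is for random test points. In the sequential model of Goel, Hanneke, Moran and Shetty, the learner is also tested on the attacker's examples, but may abstain. It pays for every mistake and for every abstention on a clean example. Finding a dimension that characterizes learnability in this model has been a central open problem.

We solve this problem for adaptive attackers with a parameter that we call the \emph{tampering dimension}. If it is infinite, the optimal loss in $T$ rounds is exactly $T/2$, the loss of random guessing, and $p$-tampering forces linear loss for every $p\in(0,1)$. If it is finite, the optimal loss is at most $T^{2/3+o(1)}$. No class has a rate in between. The exponent $2/3$ is best possible: we construct a learnable class of VC dimension at most two whose loss is $\Omega(T^{2/3})$. More generally, every learnable class can be learned with about $n^2$ mistakes and $T/n$ abstentions for any $n\le\sqrt T$, and our class matches this whole trade-off up to factors $T^{o(1)}$.
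\end{abstract}

\tableofcontents

\section{Introduction}
Valiant's PAC model \cite{Val84} assumes that training and test examples come independently from one distribution. Kearns and Li \cite{KL93} showed that accurate learning fails when an adversary controls a constant fraction of the training examples. Their attack uses wrong labels, so it is natural to ask what an adversary can do with correct ones.

\paragraph{$p$-tampering attacks.} A $p$-tampering adversary \cite{MM17} watches the examples arrive, and with probability $p$ may replace the next one by a correctly labeled example of its choice. Mahloujifar, Diochnos and Mahmoody \cite{MDM18} proved that a realizable class whose consistent hypotheses generalize stays PAC learnable under this attack, for every $p<1$. They asked what happens when the attack is aimed at the test example. Blum, Hanneke, Qian and Shao \cite{BHQS21} later showed that a clean-label attacker who knows the test point defeats every learner, even for halfspaces in the plane.

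\paragraph{Testing on the attacker's examples.} One remedy is to let the learner abstain \cite{GKKM20}. Goel, Hanneke, Moran and Shetty \cite{GHMS23} introduced a sequential model in which each example is first a test example and then a training example. The adversary may inject any number of correctly labeled examples into an iid stream. The learner is charged for all mistakes, but only for those abstentions that fall on iid examples. A $p$-tampering attack is the special case in which the injection times are random.

\paragraph{What was known.} When the clean distribution is known, every class of VC dimension $d$ has loss $O(d^2\log T)$ \cite{GHMS23}. When it is unknown, the same work gives loss $\tilde O(\sqrt T)$ for VC dimension one and for rectangles. Edelman and Goel \cite{EG26} proved an $\Omega(\sqrt T)$ lower bound for VC dimension one, and an $\tilde O(T^{1-1/k})$ upper bound for inference dimension $k$. Yu and Blanchard \cite{YB26} obtained loss $\tilde O(T^{3/4})$ for all VC classes against \emph{oblivious} adversaries, who fix their injections in advance. Against adaptive adversaries they need a bounded ``reduction dimension''. Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26} sharpen the trade-off between mistakes and abstentions, and also use the reduction dimension in the adaptive case. These are sufficient conditions. Edelman and Goel name a characterizing dimension as a central open problem.

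\subsection{Our Results}
\paragraph{A characterization.} We define the tampering dimension $\TD(\cF)$ of a class $\cF$, and prove that $\cF$ has sublinear loss against adaptive adversaries if and only if $\TD(\cF)$ is finite (Theorem~\ref{thm:main}). The dimension is at least the VC dimension and at most four times the Littlestone dimension. Its finiteness is equivalent to that of neither.

\paragraph{$p$-tampering is the hardest case.} If the dimension is infinite, then $p$-tampering forces loss arbitrarily close to $\min(p,1-p)T$. Thus a class that can be learned under $p$-tampering for a single $p\in(0,1)$ can be learned against adversaries who choose when to inject and who watch the learner.

\paragraph{A gap between $T^{2/3}$ and $T/2$.} If the dimension is finite, the loss is at most $T^{2/3+o(1)}$. So if some learner beats random guessing at a single horizon, by any margin, then the class can be learned at this rate. For instance, the exponent $1-1/k$ of \cite{EG26} improves to $2/3+o(1)$ for all $k>3$.

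\paragraph{The exponent is optimal.} For VC dimension one, the optimal product of mistakes and abstentions is $\tilde\Theta(T)$ \cite{GHMS23,YB26}, and one might expect the same for all learnable classes. This is false. The worst-case trade-off among learnable classes is
\[
(\text{mistakes})\cdot(\text{abstentions})^2=T^{2\pm o(1)}
\]
for any number of abstentions between $\sqrt T$ and $T$ (Theorems~\ref{thm:main} and~\ref{thm:lower}).

All our results are information-theoretic. The learners are inefficient, and the constants are very large.

\subsubsection{Ideas behind our proofs}
\paragraph{The dimension.} The dimension counts pairs of situations that a learner cannot tell apart. It is dual to a finite game, in the spirit of one-inclusion graphs \cite{HLW94} and the dimensions built on them \cite{DS14,MHS22}. Duality gives only a slight advantage over guessing in a game of constant length. The main work is to amplify that advantage.

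\paragraph{Amplification.} We first turn the advantage into a \emph{certifier}, which predicts on a constant fraction of any distribution and changes its mind a bounded number of times. Nesting certifiers, as in boosting by filtering \cite{Sch90}, covers all but $1/n$ of the distribution at a cost polynomial in $n$. The exponent, however, depends on the class. We therefore nest only to a constant depth. After that we never discard a certifier, and start a new one on whatever is uncovered. A dyadic counting argument shows that $n^{1+o(1)}$ certifiers suffice. Finally, as in \cite{YB26}, we guess the few rounds that matter and aggregate the guesses, using a variant of weighted majority \cite{LW94}.

\paragraph{The lower bound.} The attack has $n$ epochs, each concerning a $1/n$ fraction of the clean distribution. In each epoch the relevant clean examples form one of $n$ clusters that look the same, and any cluster may contain one positive example. The learner must either abstain on about $T/n$ clean examples or err in about $n^2$ clusters. The difficulty is to realize this with a fixed target, in a class that is still learnable. We glue copies of the attack along the required symmetries, following the finite amalgamation methods of \cite{HL00,Ott17}. Two theorems of group theory \cite{ABO,RZ93} ensure that the gluing creates no harmful coincidences.

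\section{Preliminaries}
\paragraph{Notation.} The domain $\cX$ is countable, and $\cF\subseteq\{0,1\}^\cX$ is a nonempty class of concepts. A \emph{predictor} is a map $q\colon\cX\to\{0,1,\bot\}$, where $\bot$ means abstention. For a target $f$, a \emph{counterexample} to $q$ is a point $x$ with $q(x)=1-f(x)$. We write $H$ for the binary entropy function.

\begin{definition}[Learning under injections \cite{GHMS23}]
The adversary fixes $f\in\cF$ and a distribution $D$ on $\cX$, both hidden from the learner. In each round $t\le T$ it decides, knowing the past, whether the round is \emph{clean} or \emph{injected}. In a clean round $x_t$ is a fresh sample from $D$. In an injected round the adversary chooses $x_t$. The learner sees $x_t$, outputs a value in $\{0,1,\bot\}$, and then sees $f(x_t)$.

Let $\Mis$ count the rounds with output $1-f(x_t)$, and let $\Abs$ count the clean rounds with output $\bot$. The \emph{loss} is $\Mis+\Abs$. Let $\Opt_T(\cF)$ be the infimum over randomized learners of the supremum over adversaries of the expected loss. The class is \emph{learnable} if $\Opt_T(\cF)=o(T)$.
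\end{definition}

Random guessing gives $\Opt_T(\cF)\le T/2$.

\begin{definition}[$p$-tampering]
An adversary is \emph{$p$-tampering} if each round is injected independently with probability $p$, all injected points lie in the support of $D$, and it ignores the learner's outputs.
\end{definition}

This is the attack of \cite{MDM18}, in the version where the tampering algorithm remembers its own history.

\subsection{Tools from Group Theory}
The following two results are used only in Section~\ref{sec:lower}. Partial maps act on the right and are composed from left to right. The first result is the existence of finite $F$-inverse covers, in its equivalent form for premorphisms.

\begin{theorem}[Auinger, Bitterlich and Otto {\cite[Theorems 2.1 and 2.7]{ABO}}]\label{thm:abo}
Let $M$ be a set of partial bijections of a finite set that contains the identity and is closed under composition and inversion. There are a finite group $G$ and a map $\psi\colon G\to M$ such that $\psi(1)$ is the identity, $\psi(g^{-1})=\psi(g)^{-1}$, the map $\psi(gg')$ extends $\psi(g)\psi(g')$, and every element of $M$ is extended by some $\psi(g)$.
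\end{theorem}

\begin{theorem}[Ribes and Zalesskii \cite{RZ93}]\label{thm:rz}
Let $H_1,\dots,H_r$ be finitely generated subgroups of a free group, and let $w\notin H_1\cdots H_r$. Then in some finite quotient the image of $w$ is outside the image of $H_1\cdots H_r$.
\end{theorem}

\section{The Tampering Dimension Characterizes Learnability}
\subsection{The Statement of Results}
A tampering tree records what an online attacker does when $k$ clean points arrive in an arbitrary order and it may replace an arbitrary subset of them.

\begin{definition}[Tampering trees]
A \emph{node} of depth $t\in[k]$ is a sequence $v=((i_1,b_1),\dots,(i_t,b_t))$ with distinct indices $i_s\in[k]$ and \emph{types} $b_s\in\{0,1\}$. It is \emph{clean} if $b_t=0$ and \emph{injected} otherwise. A \emph{$k$-tree} consists of a concept $f\in\cF$, points $a_1,\dots,a_k$, and a point $x(v)$ for each node, such that $x(v)=a_{i_t}$ whenever $v$ is clean.

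Let $x_1,\dots,x_t$ be the points at the prefixes of $v$. The \emph{label} of $v$ is $f(x_t)$. Its \emph{view} consists of $x_t$ and the triples $(x_s,f(x_s),b_s)$ for $s<t$.
\end{definition}

\begin{definition}[Tampering dimension]
A \emph{$k$-forest} is a finite nonempty list of $k$-trees, with repetitions allowed. Two of its nodes \emph{clash} if they have the same view and different labels, and at least one is clean. The forest is \emph{$\theta$-ambiguous} if, at every depth, at least a $\theta$ fraction of the nodes can be split into disjoint clashing pairs. The dimension $\TD(\cF)$ is the supremum of the $k$ for which a $\frac12$-ambiguous $k$-forest exists, or $0$ if there is none.
\end{definition}

For example, if $a_1,\dots,a_k$ are shattered, take one tree for each labeling, with $x(v)=a_{i_t}$ at every node. Flipping the last label and the last type pairs up all nodes. So $\TD$ is at least the VC dimension. In the other direction, if the Littlestone dimension is $d$, the algorithm of \cite{Lit88} errs at most $d$ times on each branch. It also errs once in each clashing pair, so $\TD\le4d$.

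\begin{theorem}[Characterization and gap]\label{thm:main}
Let $\cF$ be any class.
\begin{enumerate}
\item Suppose $\TD(\cF)<\infty$. For every $\beta>0$ there is a constant $C$, depending only on $\beta$ and $\TD(\cF)$, with the following property. For all $T$ and all real $n\in[1,\sqrt T]$, some deterministic learner satisfies
\[
\Mis\le Cn^2T^{\beta}\qquad\text{and}\qquad\Ex[\Abs]\le CT^{1+\beta}/n
\]
against every adversary. Taking $n=T^{1/3}$ gives $\Opt_T(\cF)\le T^{2/3+o(1)}$.
\item Suppose $\TD(\cF)=\infty$. For every $T$, $p\in(0,1)$, $\xi>0$ and every learner, some $p$-tampering adversary forces expected loss at least $\min(p,1-p)T-\xi$. In particular $\Opt_T(\cF)=T/2$.
\end{enumerate}
\end{theorem}

\subsection{From Finite Dimension to Certifiers}
We first work with an idealized player who knows the target and the distribution. The restriction is that its predictors must have short descriptions in terms of the examples it has received.

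\begin{definition}[Certifiers]
A \emph{certifier of size $k$ and gap $\delta$} has two parts. The first assigns to each sequence $s$ of labeled examples a list $\cL(s)$ of at most $k$ predictors. The second gives, for each $f\in\cF$ and each distribution $\nu$, a strategy in the following game. Let $s$ be the examples received so far, labeled by $f$. The player makes one of two moves.
\begin{itemize}
\item \emph{Request} a set of $\nu$-mass at least $1/k$. The opponent returns any point of that set.
\item \emph{Publish} some $q\in\cL(s)$ with $\nu(q=\bot)\le\delta$. The opponent returns a counterexample to $q$ or ends the game.
\end{itemize}
Every play must end within $k$ moves. The lists do not depend on $f$ or $\nu$.
\end{definition}

A \emph{rule} $\alpha$ assigns to each view a distribution $(\alpha_0,\alpha_1,\alpha_\bot)$ over outputs. Its loss at a node with label $y$ is $1-\alpha_y$ if the node is clean, and $\alpha_{1-y}$ otherwise. Its loss on a tree is the expected total loss along a uniformly random branch.

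\begin{lemma}\label{lem:rule}
Let $\theta<1$ and $\Delta=(1-\theta)/2$. If there is no $\theta$-ambiguous $k$-forest, then some rule has loss at most $k/2-\Delta$ on every $k$-tree.
\end{lemma}
\begin{proof}
Fix a forest and consider the nodes with a given view. Their clash graph is bipartite by label. A set is independent exactly when its nodes all have label $0$, all have label $1$, or are all injected. These are the nodes on which the outputs $0$, $1$ and $\bot$, respectively, have no loss. So the best output loses on a minimum vertex cover. By K\H{o}nig's theorem, this cover has the size of a maximum matching.

Choose the best output for every view. The average loss is then at most $1/2$ at every depth, and less than $\theta/2$ at some depth. Thus for every finitely supported rational distribution over trees, some rule has average loss at most $k/2-\Delta$. By the minimax theorem, for every finite set of trees one rule meets the bound on all of them. The space of rules is a compact product of simplices, and the loss on each tree is continuous. Hence one rule meets the bound on all trees.
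\end{proof}

\begin{lemma}\label{lem:weak}
If there is no $\theta$-ambiguous $k$-forest for some $\theta<1$ and some $k$, then $\cF$ has a certifier with gap less than $1$. Its size and gap depend only on $k$ and $\theta$.
\end{lemma}
\begin{proof}
Take $\alpha$ from Lemma~\ref{lem:rule}, and fix $f$ and $\nu$. A history $h$ is a sequence of at most $k$ labeled points with types. Write $hx^b$ for its extension by the point $x$ with type $b$. Put $W(h)=0$ if $|h|=k$, and otherwise
\[
W(h)=\tfrac12\Ex_{x\gets\nu}\big[1-\alpha_{f(x)}(h,x)+W(hx^0)\big]+\tfrac12\sup_x\big[\alpha_{1-f(x)}(h,x)+W(hx^1)\big].
\]
This is the supremum of the remaining loss over deterministic injection strategies, when the types are fair coins. Such a strategy, together with points $a_1,\dots,a_k$, defines a $k$-tree. If the $a_i$ are iid from $\nu$, a uniform branch of this tree has the same law as the play. So $W(\emptyset)\le k/2-\Delta$.

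Define the slack $\sigma(h)=(k-|h|)/2-W(h)$. It is at most $k/2$, and
\begin{equation}\label{eq:slack}
2\sigma(h)=\Ex_{x\gets\nu}\big[\alpha_{f(x)}(h,x)+\sigma(hx^0)\big]-\sup_x\big[\alpha_{1-f(x)}(h,x)-\sigma(hx^1)\big].
\end{equation}
Let $\eta=\Delta/(2k)$, and call $h$ \emph{good} if $\sigma(h)\ge\Delta-\eta|h|$. The empty history is good, and no history of length $k$ is good. The player will keep its history good, so it makes at most $k$ moves.

For a threshold $\tau$, let $q_{h,\tau}(x)$ be the least $y\in\{0,1\}$ with $\alpha_y(h,x)\ge\tau$, or $\bot$ if there is none. The list $\cL(s)$ contains $q_{h,\tau}$ for every assignment $h$ of types to $s$ and every multiple $\tau$ of $\eta$ in $[0,1]$. (Here and below, sequences too long to occur get the empty list.)

Let $h$ be good, and put $d=\Delta-\eta(|h|+1)\ge0$. If $\{x:hx^0\text{ is good}\}$ has mass at least $\eta/k$, request it and give the answer type $0$. Counterexamples will get type $1$. So if every $hx^1$ is good, the player can publish $q_{h,0}$, which never abstains.

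In the remaining case $\Ex\sigma(hx^0)\le d+\eta/2$. Let $\tau_0$ be the supremum of $\alpha_{1-f(x)}(h,x)$ over the $x$ for which $hx^1$ is not good. The supremum in \eqref{eq:slack} is at least $\tau_0-d$, so
\[
\Ex\alpha_{f(x)}(h,x)\ge2(d+\eta)-(d+\eta/2)+(\tau_0-d)=\tau_0+3\eta/2.
\]
Let $\tau$ be the least multiple of $\eta$ strictly above $\tau_0$, and publish $q_{h,\tau}$. It predicts on a set of mass at least $\Ex\alpha_{f(x)}(h,x)-\tau\ge\eta/2$. A counterexample $x$ has $\alpha_{1-f(x)}(h,x)>\tau_0$, so $hx^1$ is good.
\end{proof}

\begin{lemma}\label{lem:gap}
A certifier of size $k_0$ and gap $\delta_0<1$ yields, for every $\delta>0$, a certifier of gap $\delta$ whose size depends only on $k_0,\delta_0,\delta$.
\end{lemma}
\begin{proof}
Suppose we have an \emph{outer} certifier of size $k$ and gap $\max(\delta,\delta_0^r)$. Run it on $\nu$. When it publishes $q$ with $\nu(q=\bot)\le\delta$, publish $q$. When it publishes any other $q$, start a fresh \emph{inner} copy of the given certifier on $\nu$ conditioned on $q=\bot$. Pass on the inner requests, which have $\nu$-mass at least $\delta/k_0$. When the inner copy publishes $q'$, publish the predictor that follows $q$ where $q\ne\bot$ and follows $q'$ elsewhere.

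A counterexample with $q(x)=\bot$ goes to the inner copy. Any other counterexample goes to the outer certifier, and the inner copy is discarded. There are at most $kk_0$ moves, and the gap is $\max(\delta,\delta_0^{r+1})$. Each predictor is specified by at most two subsequences of the received examples and two list indices, so the new lists have bounded size. Repeat until $\delta_0^r\le\delta$.
\end{proof}

\subsection{Covering the Distribution (Ideal Version)}
Fix $\beta>0$, and choose $\delta<1/6$ with $1/(1-H(3\delta))\le1+\beta$. Suppose $\cF$ has a certifier of size $k$ and gap $\delta$. In this subsection and the next, hidden constants depend only on $k$ and $\beta$. The following \emph{guide} knows $f$ and $D$. It is used only in the analysis, where it observes the stream that the adversary gives to the real learner.

\begin{construction}[The guide]
The guide keeps a growing list of \emph{runs} of the certifier. Run $i$ has a fixed set $R_i$, and plays for $f$ and $\nu_i=D(\cdot\mid R_i)$. At any time a run is either waiting on a request or has a published predictor. A point is \emph{uncovered} if all currently published predictors abstain on it and it lies in the set $R_i$ of no waiting run. In round $t$ the guide does the following.
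\begin{enumerate}
\item While the uncovered set has $D$-mass above $1/n$, open a new run with this set as its $R_i$, and let the run make its first move.
\item On $x_t$, output the first value other than $\bot$ among the published predictors, or $\bot$ if there is none.
\item Give $x_t$ to each run for which it answers the current request or is a counterexample. Each such run makes its next move.
\end{enumerate}
\end{construction}

The next lemma is where the exponent stops depending on the class.

\begin{lemma}\label{lem:runs}
On every stream, the guide opens at most $N=O(n^{1+\beta})$ runs.
\end{lemma}
\begin{proof}
Suppose it opens at least $2^\ell$ runs, where $\ell\ge2k/\delta$. Place the first $2^\ell$ runs, in order, at the leaves of a complete binary tree. For each level at which the path to $i$ turns left, the leaves below the corresponding right child form a block of consecutive later runs. For $x\in R_i$, let $B(x,i)$ be the set of those levels whose block contains a run $j$ with $x\in R_j$.

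Run $i$ makes at most $k$ moves. So all but at most $k$ of its blocks are opened entirely while a single move of run $i$ is in force. Consider such a block. If the move is a request, every $R_j$ in the block is disjoint from $R_i$. If the move publishes $q$, every $R_j$ in the block lies in $\{q=\bot\}$. In both cases the union of these sets has $\nu_i$-mass at most $\delta$. Therefore
\[
\Ex_{x\gets\nu_i}|B(x,i)|\le k+\delta\ell\le3\delta\ell/2.
\]
Since $D(R_i)>1/n$, Markov's inequality shows that $R_i'=\{x\in R_i:|B(x,i)|\le3\delta\ell\}$ has $D$-mass at least $1/(2n)$.

Now fix $x$, and suppose $x\in R_i\cap R_j$ with $i<j$. The level at which the two paths separate belongs to $B(x,i)$ and not to $B(x,j)$. So the sets $B(x,i)$ are distinct, and $x$ lies in at most $\sum_{r\le3\delta\ell}\binom{\ell}{r}\le2^{H(3\delta)\ell}$ of the sets $R_i'$. Averaging over $x\gets D$ gives
\[
2^\ell/(2n)\le2^{H(3\delta)\ell}.
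\]
Hence $2^\ell\le(2n)^{1+\beta}$.
\end{proof}

\begin{lemma}\label{lem:guide}
The guide makes at most $kN$ mistakes. Its expected number of abstentions on clean rounds is at most $T/n+k^2N$.
\end{lemma}
\begin{proof}
Each mistake causes a move, and there are at most $kN$ moves. The guide abstains only if $x_t$ is uncovered or lies in $R_i$ for a waiting run $i$. In a clean round the first event has probability at most $1/n$. For a waiting run $i$, a clean point lies in $R_i$ with probability $D(R_i)$, and answers the request with probability at least $D(R_i)/k$. At most $kN$ requests are ever answered. Summing over rounds and runs, the second event contributes at most $k^2N$ in expectation.
\end{proof}

\subsection{Approximating the Guide without Knowing the Target}
\begin{lemma}\label{lem:learn}
If $\cF$ has a certifier with gap less than $1$, then the bounds in part 1 of Theorem~\ref{thm:main} hold. The constant depends only on $\beta$ and on the size and gap of the certifier.
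\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gap} we may use the guide above. An \emph{entry} consists of an interval of rounds, a sequence of at most $k$ rounds preceding the interval, and an index in $[k]$. It names the predictor with that index in $\cL(s)$, where $s$ is the sequence of examples from those rounds. An invalid index names the predictor $\bot$. An \emph{expert} is a list of at most $kN$ entries. In round $t$ it outputs the first value other than $\bot$ among the entries whose interval contains $t$, or $\bot$ if there is none.

The learner can simulate every expert, and the set $\cE$ of experts has $\ln|\cE|=O(N\log(2T))$. On every stream, some expert makes exactly the guide's predictions.

Let $\eta=n^2/T\le1$, and give each expert weight $1$. The learner abstains if the experts that predict a label hold less than a $1/n$ fraction of the weight. Otherwise it follows their weighted majority. It then halves the weight of each expert that made a mistake. If it abstained, it also multiplies the weight of each correct expert by $1+\eta$.

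An abstention multiplies the total weight by at most $1+\eta/n$, and a mistake multiplies it by at most $1-1/(4n)$. Other rounds do not increase it. Let $A$ count the rounds in which the learner abstains and the guide is correct. Comparing the weight of the guide's expert with the total weight gives
\[
2^{-kN}(1+\eta)^A\le|\cE|\exp\big(\eta T/n-\Mis/(4n)\big).
\]
Since $\eta T/n=n$ and $\ln(1+\eta)\ge\eta/2$,
\[
\frac{n^2A}{2T}+\frac{\Mis}{4n}\le\ln|\cE|+kN+n=O\big(n^{1+\beta}\log(2T)\big)=O(nT^\beta).
\]
So $\Mis=O(n^2T^\beta)$ and $A=O(T^{1+\beta}/n)$. By Lemma~\ref{lem:guide},
\[
\Ex[\Abs]\le\Ex[A]+kN+T/n+k^2N=O(T^{1+\beta}/n),
\]
where we used $n\le T/n$.
\end{proof}

\paragraph{Putting things together.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 follows from Lemma~\ref{lem:weak}, with $\theta=1/2$ and $k=\TD(\cF)+1$, and Lemma~\ref{lem:learn}.

For part 2, we turn a $\theta$-ambiguous $k$-forest with $k\ge T$ into a $p$-tampering attack. Choose one of its trees uniformly, and let $D$ be the law of $a_i$ for a uniform $i\in[k]$. The adversary assigns an index to each round. In a clean round it draws the index from its conditional law given $x_t$, and in an injected round it draws the index uniformly. As long as the indices are distinct, it injects the point that the tree prescribes. The indices are iid uniform, so a repeat has probability at most $T^2/k$, which vanishes as $k\to\infty$. Giving the finitely many points of the tree a tiny mass in $D$ meets the support condition, and changes the loss arbitrarily little. We therefore condition on distinct indices and ignore this mass.

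Fix the learner's coins. It gives the same output at two clashing nodes, so it loses at one of them. For $p=1/2$ all nodes of a given depth are equally likely, and each round costs at least $\theta/2$. Thus $\TD(\cF)=\infty$ implies $\Opt_T(\cF)\ge T/4$ for all $T$. By Lemmas~\ref{lem:weak} and~\ref{lem:learn}, $\theta$-ambiguous $k$-forests must then exist for \emph{every} $\theta<1$ and every $k$.

Now take any $p$, and let $m$ be the number of nodes at depth $t$. Such a node $v$ has probability $(1-p)w(v)$ if it is clean and $p\,w(v)$ otherwise. Here $w(v)$ depends only on the types before round $t$, so clashing nodes have the same $w$. Also $\sum_vw(v)=2$ and $w(v)\le2^t/m$. The unpaired nodes therefore have total $w$-weight at most $(1-\theta)2^t$, and round $t$ costs at least
\[
\min(p,1-p)\big(1-(1-\theta)2^{t-1}\big).
\]
Take $\theta$ close to $1$ and $k$ large. By averaging, a single tree achieves the resulting bound.
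\end{proof}

\section{Optimality of the Exponent $2/3$}\label{sec:lower}
\subsection{The Statement of Results}
\begin{theorem}[A learnable class with loss $T^{2/3}$]\label{thm:lower}
There is a class $\cF^*$ with VC dimension at most two and finite tampering dimension that has the following property. For all integers $n,L\ge1$, all $T\ge n+n^2L$ and every learner, some adversary forces
\[
\frac{\Ex[\Mis]}{n^2}+\frac{\Ex[\Abs]}{nL}\ge\frac15.
\]
Taking $L=n$ and using Theorem~\ref{thm:main} gives $\Omega(T^{2/3})\le\Opt_T(\cF^*)\le T^{2/3+o(1)}$.
\end{theorem}

With $L$ of order $T/n^2$, the learner has $\Omega(n^2)$ mistakes or $\Omega(T/n)$ abstentions. This matches the trade-off in Theorem~\ref{thm:main}.

\subsection{Turning a Scripted Attack into a Class}
\begin{definition}[Scripts]
A \emph{script} is a finite rooted tree together with a finite set of \emph{users}. Each non-root node has a \emph{name}, a \emph{label} and a \emph{tag}. A \emph{clean} node is named by a user and has label $0$. Every other non-root node is \emph{special} and is its own name. The \emph{branch} of a node is the path to it from the root, with the root omitted. Names along a branch are distinct. Nodes with label $1$ are \emph{positive}. Let $\Omega$ be the set of users and special nodes.

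Two nodes are \emph{alike} if their branches have the same sequence of tags, and the same labels except possibly the last. For distinct alike nodes, the \emph{switch} from one to the other is the partial bijection of $\Omega$ that sends the names on the first branch, in order, to those on the second. A \emph{word} is a sequence of switches, acting by composition. The empty word is the identity on $\Omega$.
\end{definition}

Tags stand for what the learner is allowed to notice. We embed many copies of $\Omega$ in one domain, and call each copy a \emph{world}. Given injections $\iota_g$ and $\iota_{g'}$ of $\Omega$, their \emph{overlap} is the partial map that sends $\omega$ to $\omega'$ when $\iota_g(\omega)=\iota_{g'}(\omega')$.

\begin{lemma}[Gluing]\label{lem:glue}
For every script there are a finite group $G$, a finite set $\cX$ and injections $\iota_g\colon\Omega\to\cX$, for $g\in G$, whose images cover $\cX$ and which satisfy the following.
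\begin{enumerate}
\item For uniform $g$, the images under $\iota_g$ of the branches of two alike nodes have the same distribution.
\item The overlap of any two worlds is exactly the partial map of some word.
\item For any $g,g_1,g_2$ there are words $w_0,w_1,w_2$ such that $w_0w_1$, $w_0w_2$ and $w_1^{-1}w_2$ extend the overlaps of $(g,g_1)$, $(g,g_2)$ and $(g_1,g_2)$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ be the free group with one generator for each pair of mutually inverse switches. For a partial bijection $\pi$ of $\Omega$, let $C_\pi\subseteq\Phi$ consist of the elements represented by words that extend $\pi$. These words label the walks between two fixed vertices of a finite graph, whose vertices are tuples of names and whose edges are switches. So $C_\pi$ is empty or a coset of a finitely generated subgroup.

A product of three such cosets is a translate of a product of three finitely generated subgroups. There are finitely many triples. By Theorem~\ref{thm:rz}, there is therefore one finite quotient $Q$ of $\Phi$ such that $C_{\pi_1}C_{\pi_2}C_{\pi_3}$ contains the identity whenever its image in $Q$ does.

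Extend each switch to the disjoint union $\Omega\sqcup Q$ by letting it act on $Q$ by right multiplication. Apply Theorem~\ref{thm:abo} to the partial maps of all words, obtaining $G$ and $\psi$. On $G\times\Omega$, put $(g,\omega)\sim(g',\omega')$ if $\psi(g^{-1}g')$ sends $\omega$ to $\omega'$. The first three properties of $\psi$ make this relation reflexive, symmetric and transitive. Let $\cX$ be the set of classes, and let $\iota_g(\omega)$ be the class of $(g,\omega)$. Each $\iota_g$ is injective because $\psi(1)$ is the identity. Item 2 holds by construction.

A switch $s$ is extended by some $\psi(g')$. Then $\iota_g(\omega)=\iota_{gg'}(\omega s)$ on its domain, and $gg'$ is uniform when $g$ is. This proves item 1.

For item 3, the product $\psi(g^{-1}g_1)\psi(g_1^{-1}g_2)\psi(g_2^{-1}g)$ is a restriction of the identity and is defined on all of $Q$. So words for its three factors have trivial product in $Q$. By the choice of $Q$, there are words $u_1,u_2,u_3$ that extend the overlaps of $(g,g_1)$, $(g,g_2)$, $(g_1,g_2)$ and satisfy $u_3=u_1^{-1}u_2$ in $\Phi$. Free reduction only enlarges the domain of a word, so we may take them reduced. Write $u_1=w_0w_1$ and $u_2=w_0w_2$, where $w_0$ is their longest common prefix. Then $u_3=w_1^{-1}w_2$.
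\end{proof}

The \emph{class of the script} is $\{f_g:g\in G\}$, where $f_g$ is the indicator of the image of the positive nodes under $\iota_g$. Two nodes are \emph{comparable} if one is an ancestor of the other.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let a word $w$ be defined on two distinct special nodes $v$ and $v'$.
\begin{enumerate}
\item If $v$ and $v'$ are incomparable, then $w$ is empty.
\item Suppose $v$ is positive and is an ancestor of $v'$. Then $vw$ is positive, and $w$ maps the branch of $v$ in order onto the branch of $vw$, preserving tags and labels. If $v'w$ is special, it is a descendant of $vw$.
\end{enumerate}
\end{lemma}
\begin{proof}
A switch is defined on a special node only if that node lies on its source branch. This proves item 1.

For item 2, use induction on the length of $w$. Suppose the first claim holds for $w$, and let $ws$ be defined on $v$ and $v'$. The source branch of $s$ passes through $vw$ and contains the name $v'w$. By injectivity, $v'w$ is not a name on the branch of $vw$. So it occurs later, and $vw$ is not the last node of the source branch. Hence $s$ preserves the tags and labels on the whole branch of $vw$, and the image of $v'w$ occurs later on the target branch. This proves both claims.
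\end{proof}

Write $z\prec_gz'$ if $z$ and $z'$ are the images under $\iota_g$ of positive nodes, the first a proper ancestor of the second. Write $z\prec z'$ if this holds for some $g$. The \emph{trail} of $z$ in $g$ is the image of its branch, together with the tags and labels. Lemma~\ref{lem:rigid} and item 2 of Lemma~\ref{lem:glue} give the following.

\begin{corollary}\label{cor:rigid}
Let $z\ne z'$ be positive under both $f_g$ and $f_{g'}$. If they are incomparable in $g$, then $f_{g'}=f_g$. If $z\prec_gz'$, then $z\prec_{g'}z'$, and $z$ has the same trail in both worlds. In particular, $z\prec z'$ and $z'\prec z$ never both hold.
\end{corollary}

It follows that the class of any script has VC dimension at most two. Indeed, take three points that are positive under $f_g$. If two are incomparable, they force the third to be positive. Otherwise the two deepest force the third. The same argument applies to a \emph{disjoint union} of such classes, in which the domains are disjoint and each concept is zero outside its own domain.

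\begin{remark}[The tampering dimension is not the VC dimension]
Consider the script of depth $T$ in which all tags are equal, and each internal node has one positive child and a clean child for each unused user. Choose $g$ uniformly and let $D$ be uniform on the images of the users. Inject the image of the positive child with probability $1/2$. By item 1 of Lemma~\ref{lem:glue}, the cost of each round tends to at least $1/2$ as the number of users grows. So the disjoint union of these classes has VC dimension at most two and, by Theorem~\ref{thm:main}, infinite tampering dimension.
\end{remark}

\subsection{The Attack}
\begin{construction}[The script for $n$ and $L$]\label{con:script}
Let $T_0=n+n^2L$ and $K=45T_0^3$. The users are $[n]\times[K]$, and user $(j,i)$ has \emph{region} $j$. The tree has depth $T_0$, divided into $n$ epochs of $1+nL$ steps.

The first step of epoch $j$ goes to one of $n$ special nodes with label $0$, called \emph{openers}. There is one for each \emph{hidden value} $c_j\in[n]$. Their tag is $(\mathrm{open},j,c_{j-1})$, where $c_0=0$. Thus the hidden value shows in the tags only after its epoch ends. At each other step of epoch $j$, the children are the following.
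\begin{enumerate}
\item A clean node for each user not yet on the branch. Its tag is $(j,c_j)$ if the user has region $j$, and $(j',0)$ if the user has region $j'\ne j$.
\item For each $c\in[n]\setminus\{c_j\}$, a special node with label $0$ and tag $(j,c)$.
\item For each \emph{live} $c\in[n]$, a positive node with tag $(j,c)$. Here $c$ is live if the branch has no positive node with this tag yet.
\item One special node with label $0$ and tag ``idle''.
\end{enumerate}
A special node with tag $(j,c)$ has region $j$. Openers and idle nodes have region $0$.
\end{construction}

Let $\cF^*$ be the disjoint union of the classes of these scripts, over all $n$ and $L$.

\begin{lemma}\label{lem:attack}
The class $\cF^*$ satisfies the inequality of Theorem~\ref{thm:lower}.
\end{lemma}
\begin{proof}
It suffices to count the first $T_0$ rounds. Choose $g$ uniformly. The target is $f_g$, and $D$ is uniform on the images of the users. The adversary walks down the script and presents the images of the names. It starts each epoch by injecting a uniform opener. Every other round is clean with probability $1/3$. Each child of kind 2 is injected with probability $1/(3n)$, and each child of kind 3 with probability $1/(3nL)$. The idle child takes the remaining probability.

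We analyze the walk in which a clean round draws a uniform region and then a uniform \emph{unused} user of that region. It is within total variation distance $T_0^2/K$ of the real process. This changes the expectation of $\Mis/n^2+\Abs/(nL)$ by at most $T_0^3/K=1/45$.

Consider a round of epoch $j$ other than the first, and condition on the earlier tags and labels. For every $c\in[n]$, a step has tag $(j,c)$ and label $0$ with probability $1/(3n)$, whether or not $c=c_j$. The other probabilities do not depend on $c_j$ either. So $c_j$ is still uniform. For each live $c$, the next node therefore has tag $(j,c)$ and is
\[
\text{positive with probability }\frac1{3nL},\qquad\text{labeled $0$ with probability }\frac1{3n},\qquad\text{clean with probability }\frac1{3n^2}.
\]
All these nodes are alike, and the walk is independent of $g$. By item 1 of Lemma~\ref{lem:glue}, the learner's output has the same law at all of them. Each of the outputs $0$, $1$ and $\bot$ adds at least $1/(3n^3L)$ to the expectation of $\Mis/n^2+\Abs/(nL)$.

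There are $n^2L$ such rounds. In each of them, each $c$ is live with probability at least $2/3$. The total is at least $2/9$, and $2/9-1/45=1/5$. By averaging, some fixed $g$ achieves this bound.
\end{proof}

\subsection{The Class Is Learnable}
Tags determine regions, so switches preserve regions. Hence every point $x$ has a region $\reg(x)$ that is the same in all worlds containing it.

We need one more invariant. Let $v$ be an opener of epoch $j$, and let $\omega$ be a name of region $j$. Define the \emph{cluster} $\cl(v,\omega)$ as follows. It is $c$ if $\omega$ is a special descendant of $v$ with tag $(j,c)$. It is the hidden value of $v$ if $\omega$ is a user not on the branch of $v$. Otherwise it is undefined.

Suppose $v$ and $\omega$ occur on one branch. If $\omega$ comes before $v$, the cluster is undefined. If it comes within epoch $j$, the cluster appears in its own tag. If it comes later, the cluster appears in the tag of the next opener. So every switch defined on $v$ and $\omega$ preserves the cluster. For points $o$ and $x$, we may thus define $\cl(o,x)$ using any world that contains both. It is undefined if there is no such world.

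Fix a world $g$. For a point $z$ with $f_g(z)=1$, let $S_z$ be the set of points $x$ in the region of $z$ such that $z\prec_{g'}x$ in some world $g'$ where $z$ has the same trail as in $g$. This set is determined by the trail. If $z\prec_gz'$ and the two points have the same region, then $S_{z'}\subseteq S_z$. For incomparable points, the sets meet only in one cluster.

\begin{lemma}\label{lem:meet}
Let $o$ be the image in $g$ of an opener of epoch $j$ with hidden value $c$. Let $z_1,z_2$ be incomparable positive points of region $j$ below this opener. Then $\cl(o,x)=c$ for every $x\in S_{z_1}\cap S_{z_2}$.
\end{lemma}
\begin{proof}
Let $v_0,v_1,v_2$ be the names of $o,z_1,z_2$ in $g$. Let $g_i$ witness $x\in S_{z_i}$, and let $\omega_i$ be the name of $x$ in $g_i$. The overlap of $(g,g_i)$ is defined on $v_0$ and $v_i$. Take $w_0,w_1,w_2$ from item 3 of Lemma~\ref{lem:glue}. The word $w_0$ is defined on both $v_1$ and $v_2$, so it is empty. Since $w_1^{-1}w_2$ sends $\omega_1$ to $\omega_2$, some name $\omega$ satisfies $\omega w_i=\omega_i$ for $i=1,2$.

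The node $\omega_i$ is a descendant of the positive node $v_iw_i$. If $\omega$ were special, Lemma~\ref{lem:rigid} applied to $w_i^{-1}$ would make it a descendant of $v_i$ for both $i$. This is impossible, so $\omega$ is a user. The word $w_1$ sends $(v_0,\omega)$ to the names of $(o,x)$ in $g_1$, where the cluster is defined. Hence $\cl(o,x)=\cl(v_0,\omega)=c$.
\end{proof}

\begin{lemma}\label{lem:cert}
The class $\cF^*$ has a certifier with gap $15/16$.
\end{lemma}
\begin{proof}
For a sequence $s$ of examples, let $\varphi_s$ be the pointwise minimum of the concepts that equal $1$ on all positive examples of $s$. To \emph{publish on $A$} is to publish the predictor that equals $\varphi_s$ on $A$ and abstains elsewhere. Since $\varphi_s$ is at most the target, every counterexample is a new positive point.

Fix the target $f_g$ and the distribution $\nu$. If two received positive points are ever incomparable in $g$, then $\varphi_s=f_g$ by Corollary~\ref{cor:rigid}. The player then publishes on the whole domain, and the game ends. So we describe the strategy while all received positive points are comparable. By the same corollary, a received pair $z\prec z'$ determines the trail of $z$, and makes $\varphi_s$ equal to $1$ on all positive ancestors of $z$.

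\emph{Case 1: every region has mass below $1/2$.} Request a point $u$ such that both $\{\reg\ge\reg(u)\}$ and $\{\reg<\reg(u)\}$ have mass at least $1/8$. These $u$ have mass at least $1-\frac18-(\frac18+\frac12)=\frac14$. Publish on the first set until it yields two counterexamples, named so that $z\prec z'$. Then publish on the second set. A positive point there that is comparable with $z$ is an ancestor of $z$, so it is not a counterexample.

\emph{Case 2: some region $j$ has mass at least $1/2$.} Let $\nu'$ be $\nu$ conditioned on this region. Request a point of the region, and publish on the region until it yields two counterexamples. They determine the image $o$ of their opener of epoch $j$. All later comparable counterexamples in region $j$ lie below this opener. Let $c$ be its hidden value in $g$, and put $Y=\{x:\cl(o,x)=c\}$.

If $\nu'(Y)\ge1/4$, request a point $u\in Y$, and from then on publish on $\{x:\cl(o,x)=\cl(o,u)\}=Y$. A branch has at most one positive node with tag $(j,c)$. So there is at most one more comparable counterexample.

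Suppose instead that $\nu'(Y)<1/4$. Call a positive point $z$ of region $j$ below the opener \emph{heavy} if $\nu'(S_z)\ge3/4$. By Lemma~\ref{lem:meet}, any two heavy points are comparable. Their sets are therefore nested, and their intersection $S$ has $\nu'(S)\ge3/4$. (If no point is heavy, let $S$ be the whole region.)

For $x$ and $u$ drawn independently from $\nu'$ conditioned on $S$, Corollary~\ref{cor:rigid} gives $\Pr[x\prec u]\le1/2$. So for at least a third of the $u\in S$, at least a quarter of the $x\in S$ satisfy $x\not\prec u$. Request such a $u$. The requested set has $\nu$-mass at least $1/8$.

Publish on $\{x:\reg(x)=j,\ x\not\prec u\}$, which has $\nu$-mass at least $3/32$, until it yields two counterexamples $z\prec z'$. Since $z\not\prec u$, we have $u\notin S_z$, so $z$ is not heavy. The pair $z,z'$ determines $S_z$. Publish on region $j$ minus $S_z$, which has $\nu$-mass at least $1/8$. The positive descendants of $z$ in region $j$ lie in $S_z$, and its positive ancestors are predicted correctly. So there is no further comparable counterexample.

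Every play has at most eight moves. Every requested set, and every set published on, has mass at least $1/16$. Each set published on is determined by at most three received points, through one of a fixed number of formulas that involve neither $g$ nor $\nu$. So the lists have bounded size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The VC bound follows from Corollary~\ref{cor:rigid}, and the inequality is Lemma~\ref{lem:attack}. By Lemmas~\ref{lem:cert} and~\ref{lem:learn}, the class is learnable. So its tampering dimension is finite by Theorem~\ref{thm:main}.
\end{proof}

\section{Open Questions}
\paragraph{Lower-order factors.} Can the factor $T^{o(1)}$ in Theorem~\ref{thm:main} be replaced by a polynomial in $\TD(\cF)$ and $\log T$?

\paragraph{The rate of an individual class.} The exponents $1/2$ and $2/3$ both occur. Does every exponent between them occur, and which property of a class determines it?

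\paragraph{Smaller witnesses.} The forests in the definition of the dimension may be arbitrarily large. Is there an equivalent parameter whose witnesses have size bounded in terms of $k$?

\paragraph{Noisy labels.} Our certifiers rely on correct labels. Is there a similar gap in the agnostic setting?

\end{document}
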